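\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Sequential Naive Learning beyond Probability Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents guess a binary state in sequence, each seeing a private signal and the
number of predecessors who made each guess. Arieli, Babichenko, and
Mueller-Frank showed that when the observed proportion serves as the prior,
probability matching is the only decision rule that learns in every information
structure. We characterize learning when the prior is any monotone function of
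the proportion: the decision rule must invert that function, and the probability
of each action must be strictly concave in the odds that it is correct. This
disproves a conjecture of theirs. Probability matching makes order $t/\log t$
mistakes in $t$ periods when signals are bounded. A square-root heuristic makes
$O(t^\rho)$, where $\rho<1$ is the Hellinger affinity of the signals, and this
order is optimal in the class for every symmetric information structure. If the
prior may depend on both counts, a single deterministic heuristic makes
$O(\log t)$ expected mistakes in every information structure, which is best
possible for bounded signals. With three or more states probability matching can
fail, while the square-root heuristic still learns.
\end{abstract}

\section{Introduction}
People who choose between two products or technologies often know how many
others picked each one, and little else about them. They do not see the order of
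the earlier choices, and they cannot judge the evidence behind them. Even
Bayesian agents who know both may settle on the wrong action (Banerjee
\cite{banerjee}; Bikhchandani, Hirshleifer, and Welch \cite{bhw}). It is
therefore of interest to know which rules of behavior turn bare counts into
correct decisions.

Arieli, Babichenko, and Mueller-Frank \cite{abm}, henceforth ABM, study agents
who convert the counts into a prior, update it on a private signal by Bayes'
rule, and feed the posterior into a possibly random decision rule. Such a
heuristic satisfies \emph{adequate learning} if actions converge to the state in
every information structure. Their main theorem fixes the DeGroot prior, which
is the observed proportion, and shows that adequate learning then holds exactly
for probability matching. They leave other priors open. For
\emph{size-invariant} priors, which depend only on the proportion, they suggest
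the conjecture that every adequate heuristic is observationally equivalent to
theirs.

We ask two questions. Which heuristics satisfy adequate learning, and how few
mistakes can they make? The answers depend on what the prior may use.

\paragraph{Size-invariant prior formation}
Our main result, Theorem \ref{th:main}, is a complete characterization. The
decision rule must undo the prior formation function, and the probability of
each action must be strictly concave in the odds in its favor. ABM's theorem is
a special case, and their conjecture is false. The additional heuristics matter
because they learn faster. By Theorem \ref{th:speed}, the share of mistakes
under probability matching falls only like $1/\log t$ for bounded signals. It
falls polynomially if agents weight the popularity of each action by the
\emph{square root} of the likelihood of their signal. On every symmetric
information structure, no adequate size-invariant heuristic improves on this by
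more than a constant factor.

\paragraph{General prior formation}
Theorem \ref{th:general} lets the prior depend on both counts. Any decision rule
that acts correctly under certainty can then be completed to an adequate
heuristic, so randomization is no longer needed. The completion does not depend
on the information structure, and it makes $O(\log t)$ expected mistakes in $t$
periods. With bounded signals, a planner who knows the information structure and
shows agents the full history cannot achieve a smaller order.

\medskip
Two extensions follow. Theorem \ref{th:many} treats $n$ states. ABM state that
their theorem carries over to this case. We show that probability matching needs
an extra condition, which we identify exactly, and that the square-root
heuristic needs none. Theorem \ref{th:post} extends the characterization to
non-Bayesian posterior formation under a differentiability assumption.

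Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets up
the model. Sections \ref{sec:size} and \ref{sec:general} treat size-invariant
and general prior formation. Section \ref{sec:ext} contains the extensions and
Section \ref{sec:conc} concludes. The proofs are in Section \ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}
The closest paper is ABM \cite{abm}. From it we take the model, the use of the
urn processes of Hill, Lane, and Sudderth \cite{hls}, and the idea of testing a
heuristic against nearly uninformative signals. ABM give no rates of
convergence. Our Lemma \ref{lem:trap} is a version of the touchpoint phenomenon
of Pemantle \cite{pemantle}.

Bayesian agents learn when private signals are unbounded (Smith and S{\o}rensen
\cite{ss}), at a speed studied by Hann-Caruthers, Martynov, and Tamuz
\cite{hmt}. For bounded signals, two papers are closest to Theorem
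\ref{th:general}. Peres, R\'acz, Sly, and Stuhl \cite{prss} mix Bayesian agents
with randomly chosen agents who reveal their signal. They obtain an error
probability of order $1/t$, hence order $\log t$ mistakes, and find the optimal
constant in their model. Cheng, Hann-Caruthers, and Tamuz \cite{cht} give a
deterministic protocol with error probability $O(t^{-c})$ for a small $c>0$.
Both papers use the ordered history and a known binary signal distribution.
Theorem \ref{th:general} attains order $\log t$ deterministically, from the
counts alone, with one heuristic for all information structures. Unlike
\cite{prss}, it gives a rate only for cumulative mistakes and does not optimize
the constant. Revising a stored guess by tests of growing length goes back to
Cover \cite{cover}. The matching lower bound is a standard change-of-measure
argument in the manner of Lai and Robbins \cite{lr}.

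Raising the likelihood to a power is a familiar model of biased updating
(Grether \cite{grether}), and Walker and Hjort \cite{wh} use its square root to
obtain consistent posteriors. Epstein, Noor, and Sandroni \cite{ens} show that a
single agent who underreacts to data still learns. In these papers the learner
sees the signals themselves. Finally, probability matching with $n$ states has
the same mean dynamics as Newton's recursive estimator of mixing weights (see
Martin and Ghosh \cite{mg}), which explains the role of mixtures in Theorem
\ref{th:many}.

\section{The Model}\label{sec:model}
The state $\omega\in\{0,1\}$ is drawn from a prior with full support. We write
$\p_\omega$ and $\E_\omega$ for probability and expectation given $\omega$.
Agent $t$ takes an action $a_t\in\{0,1\}$, which is a \emph{mistake} if
$a_t\ne\omega$. Among the first $t$ actions, let $k_t$ be the number of ones,
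$m_t$ the number of zeros, and $W_t$ the number of mistakes. Put $x_t=k_t/t$. As
in ABM, the process starts from $k_2=m_2=1$. Agent $t+1$ observes $(k_t,m_t)$
and a private signal.

\subsubsection*{The Information Structure}
An \emph{information structure} $F=(F_0,F_1)$ is a pair of distinct, mutually
absolutely continuous signal distributions. Given $\omega$, signals are
independent with law $F_\omega$. Let $\ell=dF_1/dF_0$ be the likelihood ratio of
a signal and let $L=\log\ell$. Then $\ell$ is nonconstant and
$\E_0[\ell]=\E_1[1/\ell]=1$. Signals are \emph{bounded} if $L$ is bounded. The
structure is \emph{symmetric} if the law of $L$ under $\p_1$ equals that of $-L$
under $\p_0$. Its \emph{Hellinger affinity} is
\[
\rho=\E_0[\ell^{1/2}]=\E_1[\ell^{-1/2}]\in(0,1).
\]

\subsubsection*{Belief Updating and Decision Rule}
A \emph{heuristic} $(b,\sigma)$ consists of a prior formation function
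$b:\mathbb N^2\to[0,1]$ and a decision rule $\sigma:[0,1]\to[0,1]$, which is
nondecreasing and continuous at $0$ and $1$. An agent who observes $(k,m)$
adopts the prior $b=b(k,m)$, forms the posterior $y=b\ell/(b\ell+1-b)$, and
plays $1$ with probability $\sigma(y)$.

Prior formation is \emph{size invariant} if $b(k,m)=g(k/(k+m))$ for a
nondecreasing $g:[0,1]\to[0,1]$, which need not be continuous. We then write the
heuristic as $(g,\sigma)$. DeGroot prior formation is $g=\mathrm{id}$, and
probability matching is $\sigma=\mathrm{id}$.

\begin{definition}
A heuristic satisfies \emph{asymptotic learning} in $F$ if
$\p_\omega(a_t=\omega)\to1$ in each state $\omega$. It satisfies \emph{adequate
learning}, or is \emph{adequate}, if this holds in every information structure.
\end{definition}

\section{Learning Dynamics under Size-Invariant Prior Formation}\label{sec:size}
\subsection{Adequate Learning}
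For $r>0$, let $H_a(r)$ be the probability of action $a$ when the posterior odds
in favor of state $a$ equal $r$:
\[
H_1(r)=\sigma\Big(\frac r{1+r}\Big),\qquad
H_0(r)=1-\sigma\Big(\frac1{1+r}\Big)=1-H_1(1/r).
\]

\begin{theorem}\label{th:main}
A size-invariant heuristic $(g,\sigma)$ satisfies adequate learning if and only
if
\begin{enumerate}
\item[(i)] $\sigma(g(x))=x$ for every $x\in(0,1)$, and
\item[(ii)] $H_0$ and $H_1$ are strictly concave on $(0,\infty)$.
\end{enumerate}
\end{theorem}

Condition (i) says that an agent with an uninformative signal copies a random
predecessor. For $g=\mathrm{id}$ it forces $\sigma=\mathrm{id}$, which satisfies
(ii). This recovers ABM's theorem.

Condition (ii) limits how sharply agents respond to evidence. Let
$\Lambda(z)=e^z/(1+e^z)$, and view $\Phi=\sigma\circ\Lambda$ as the distribution
function of a random threshold for the posterior log odds. The proof shows that
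in an adequate heuristic $\Phi$ has a positive density $\varphi$. Since
$H_1'(e^z)=e^{-z}\varphi(z)$ and $H_0'(e^{-z})=e^z\varphi(z)$, condition (ii)
reads
\[
|\log\varphi(z)-\log\varphi(z')|<|z-z'|\qquad\text{for all }z\ne z'.
\]
Thus a standard Cauchy threshold, paired with $g=\sigma^{-1}$, is adequate. A
Gaussian threshold is not adequate with any $g$.

For $\beta>0$, the \emph{power heuristic} has
$\sigma_\beta(y)=y^\beta/(y^\beta+(1-y)^\beta)$ and $g=\sigma_\beta^{-1}$. At
proportion $x$ it plays $1$ with probability
\[
\frac{x\ell^\beta}{x\ell^\beta+1-x}.
\]
We call the case $\beta=1/2$ the \emph{square-root heuristic}.

\begin{corollary}
The power heuristic is adequate if and only if $\beta\le1$. For $\beta<1$ it is
not observationally equivalent to $(\mathrm{id},\mathrm{id})$.
\end{corollary}

Indeed, $H_0(r)=H_1(r)=r^\beta/(1+r^\beta)$ is strictly concave exactly when
$\beta\le1$. Observational equivalence means equal action probabilities for
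every proportion, state, and information structure. At $x=1/2$, with symmetric
binary signals of accuracy $q>1/2$, the correct action has probability
$1-q+(2q-1)\sigma_\beta(q)$, which is strictly increasing in $\beta$. This
disproves the conjecture in \cite[Section 6]{abm}.

\subsubsection*{Proof Outline of Theorem \ref{th:main}}
Given the state, $x_t$ is an urn process, and learning fails if on some interval
it has no drift toward the truth. Requiring the right drift for all three-signal
structures gives (i) and places a tangent line above $H_0$ and $H_1$ at every
prior in use. A bound on the slopes shows that all interior priors are in use,
which gives concavity. An affine piece would make the drift vanish on an
interval. The converse follows from Jensen's inequality.

\subsection{The Speed of Learning}
The next result selects among the adequate heuristics.

\begin{theorem}\label{th:speed}
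Fix an information structure with Hellinger affinity $\rho$.
\begin{enumerate}
\item[(i)] Suppose $\chi=\E_1[(1/\ell-1)^2]$ is finite. Under DeGroot prior
formation and probability matching, $W_t\sim t/(\chi\log t)$ almost surely in
state $1$. The symmetric statement holds in state $0$.
\item[(ii)] Under the square-root heuristic, $\E_\omega W_t\le t^\rho/(1-\rho)$
for both states and all $t\ge2$.
\item[(iii)] If the structure is symmetric, every adequate size-invariant
heuristic has $\E_\omega W_t\ge e^{-9/(1-\rho)}\,t^\rho$ for both states and all
$t\ge2$.
\end{enumerate}
\end{theorem}

For example, take binary signals that are correct with probability $0.9$.
Probability matching makes asymptotically $9t/(64\log t)$ mistakes, while the
square-root heuristic makes at most $2.5\,t^{0.6}$ in expectation. In part (iii)
the competing heuristic may be chosen with the given structure in mind, as long
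as it remains adequate. So one heuristic has the optimal order in all symmetric
structures at once.

\subsubsection*{Proof Outline of Theorem \ref{th:speed}}
In state $1$, when the share $y$ of mistakes is small, the power heuristic errs
with probability close to $y\,\E_1[\ell^{-\beta}]$. For $\beta=1$ the factor is
one, so progress comes only from a second-order term. For $\beta=1/2$ the factor
is $\rho$. For a general heuristic the factor varies with $y$ and need not
converge. We show that its average over $\log(1/y)$ is asymptotically at least
$\rho$, and then that fluctuations around the average cannot speed up learning.

\section{Learning under General Prior Formation}\label{sec:general}
Under size invariance, adequate learning requires randomization and, in
symmetric structures, polynomially many mistakes. Both requirements disappear
when the prior may depend on the two counts.

\begin{theorem}\label{th:general}
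Let $\sigma$ be a decision rule.
\begin{enumerate}
\item[(i)] There is a prior formation function $b$ for which $(b,\sigma)$ is
adequate if and only if $\sigma(0)=0$ and $\sigma(1)=1$.
\item[(ii)] In that case $b$ can be chosen, depending only on $\sigma$, so that
in addition every information structure has a constant $C$ with
$\E_\omega W_t\le C\log t$ for both states and all $t\ge2$.
\item[(iii)] If $1/B\le\ell\le B$, then any strategies, even ones that use $F$
and the ordered history of actions, have $\E_0W_t+\E_1W_t\ge(\log t)/(2B^2+4)$.
\end{enumerate}
\end{theorem}

The theorem covers the deterministic rule $\sigma(y)=\mathbf 1\{y\ge1/2\}$,
which maximizes expected utility given the belief. The function $b$ is a
designed protocol that often assigns the priors $0$ and $1$. It shows what
counts can achieve and is not meant as a description of behavior.

\subsubsection*{Proof Outline of Theorem \ref{th:general}}
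Most agents follow the majority. At geometrically spaced times a small group
uses its signals to test the majority action. Frequent rejections move the
process to larger tests, and rejection by the largest available test leads to a
fresh vote. A wrong majority is therefore removed quickly. A correct majority
settles on a test size suited to the unknown signal quality, and then pays a
bounded average cost per round. Agents must be able to read their role from
$(k,m)$ alone, so we lay the procedure out in the plane in such a way that
histories which meet always call for the same continuation.

\section{Extensions}\label{sec:ext}
\subsubsection*{General Finite State Space}
Let there be $n\ge2$ states and $n$ actions, with action $i$ correct in state
$i$. The signal distributions $F_1,\dots,F_n$ are distinct and mutually
absolutely continuous, with positive densities $p_1,\dots,p_n$ relative to a
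common measure. The process starts at $t=n$ with one action of each kind. Given
the vector $x$ of proportions, the power heuristic forms a prior proportional to
$(x_j^{1/\beta})_j$ and mixes in proportion to the $\beta$th power of the
posterior. After signal $s$ it thus plays $j$ with probability proportional to
$x_jp_j(s)^\beta$.

\begin{theorem}\label{th:many}
\begin{enumerate}
\item[(i)] Let $0<\beta<1$ and
$\rho_\beta=\max_{i\ne j}\int p_j^\beta p_i^{1-\beta}$. Then $\rho_\beta<1$, and
in every state $i$ the power heuristic satisfies
\[
\p_i(a_{t+1}\ne i)\le\frac{\E_iW_t}t\le\frac{n-1}{1-\rho_\beta}\,t^{\rho_\beta-1}.
\]
\item[(ii)] DeGroot prior formation with probability matching ($\beta=1$)
satisfies asymptotic learning if and only if no $F_i$ is a convex combination of
the others. If $F_i$ is such a combination, then $\liminf W_t/t>0$ almost surely
in state $i$.
\end{enumerate}
\end{theorem}

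With binary signals and $n\ge3$, some $F_i$ always lies between two others, so
probability matching fails. The extension to $n$ states in \cite[Section
6]{abm}, which assumes only that the $F_i$ are distinct, therefore needs the
condition in (ii).

The proof of (i) also applies when agents have different information structures
and each knows only her own, provided a single $\rho_\beta<1$ bounds all the
integrals. With two states, suppose each agent's private belief $q$ under the
uniform prior has variance at least $v>0$. Her affinity is then
$\E[2\sqrt{q(1-q)}]\le\sqrt{1-4v}$. So the square-root heuristic learns at a
polynomial rate under the uniform informativeness condition of
\cite[Theorem 2]{abm}.

\subsubsection*{General Posterior Formation}
Return to two states. ABM also ask about non-Bayesian posterior formation. If
the prior is size invariant and the signal enters through its likelihood ratio,
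the three steps combine into a \emph{response function}
$\psi:(0,1)\times(0,\infty)\to[0,1]$. Here $\psi(x,\ell)$ is the probability of
action $1$.

\begin{theorem}\label{th:post}
Let $\psi$ be differentiable in $x$ and Borel in $\ell$. It satisfies adequate
learning if and only if for every $x\in(0,1)$ there is a number $c$ such that
\begin{equation}\label{eq:band}
x+c\,(1-1/\ell)\le\psi(x,\ell)\le x+c\,(\ell-1)\qquad\text{for all }\ell>0,
\end{equation}
and neither inequality is an equality both at some $\ell<1$ and at some
$\ell>1$.
\end{theorem}

\section{Concluding Remarks}\label{sec:conc}
Probability matching is singled out by the DeGroot prior. Across size-invariant
priors, learning requires imitation in the absence of evidence and a concave
response to evidence. Agents who underreact to their signals meet both
requirements, learn faster in the long run, and continue to learn with many
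states.

Several questions remain open. We do not know the best size-invariant exponent
for an asymmetric information structure, or the analogue of Theorem
\ref{th:main} for $n$ states. Without size invariance, we have determined the
usable decision rules and the optimal order of mistakes, but not all adequate
pairs $(b,\sigma)$.

\section{Proofs}\label{sec:proofs}
Let $\F_t$ be generated by the first $t$ actions. We begin with four auxiliary
lemmas. The first two are standard urn facts. In them the state is fixed, $N_t$
counts the uses of a given action, $I_{t+1}=N_{t+1}-N_t$, and
$h_t=\p(I_{t+1}=1\mid\F_t)$. The count starts from $N_{t_0}=1$ at a time
$t_0\ge2$.

\begin{lemma}\label{lem:urn}
Suppose $h_t\ge f(N_t/t)$, where $f$ is continuous and $f(x)>x$ on $(0,1)$. Then
$N_t/t\to1$ almost surely and $\p(I_t=1)\to1$.
\end{lemma}
\begin{proof}
The bounded process $X_t=N_t/t$ has conditional increments
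$(h_t-X_t)/(t+1)\ge0$. So it converges, and $\sum_t(f(X_t)-X_t)/(t+1)$ is almost
surely finite. Hence the limit is $0$ or $1$. Generate the process so that
$I_{t+1}=1$ exactly when an independent uniform variable is at most $h_t$. Drive
a classical P\'olya urn $N'_t$, with the same initial composition, by the same
variables. Since $h_t\ge N_t/t$, induction gives $N_t\ge N_t'$. The limit of
$N_t'/t$ has a beta distribution and is almost surely positive. Thus $X_t\to1$,
and $\p(I_{t+1}=1)\ge\E X_t\to1$.
\end{proof}

\begin{lemma}\label{lem:log}
Almost surely, $\log N_t-\sum_{s=t_0}^{t-1}h_s/N_s$ is bounded in $t$.
\end{lemma}
\begin{proof}
We have $\sum_{s<t}I_{s+1}/N_s=\sum_{j<N_t}1/j=\log N_t+O(1)$. The martingale
$\sum_{s<t}(I_{s+1}-h_s)/N_s$ has second moment at most
$\E\sum_sI_{s+1}/N_s^2\le\sum_jj^{-2}$, so it converges.
\end{proof}

For a response function $\psi$ and an information structure, write
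$f_\omega(x)=\E_\omega\psi(x,\ell)$.

\begin{lemma}\label{lem:trap}
Asymptotic learning fails if $f_1(x)\le x+(p-x)/4$ on an interval
$[p-\delta,p]\subset(0,1)$ with $\delta>0$. It also fails if
$f_0(x)\ge x-(x-p)/4$ on an interval $[p,p+\delta]\subset(0,1)$.
\end{lemma}
\begin{proof}
The two claims are symmetric, and we prove the first. Suppose learning holds.
Then $x_t\to\omega$ in probability in each state, so $\p_0(x_T<p-\delta)>0$ for
all large $T$. The laws of the first $T$ actions in the two states are mutually
absolutely continuous, so $\p_1(x_T<p-\delta)>0$ as well. Fix such a
$T>8/\delta^2$ and work in state $1$. For $t\ge T$ put
\[
\xi_{t+1}=a_{t+1}-f_1(x_t),\qquad
\Pi_t=\prod_{s=T+1}^t\Big(1-\frac1{4s}\Big)^{-1},\qquad
M_t=\sum_{s=T+1}^t\frac{\Pi_s\xi_s}s.
\]
Since $1\le\Pi_t\le(t/T)^{1/4}$, the martingale $M$ has
$\E_1[M_t^2\mid\F_T]\le1/(2T)$. By the maximal inequality, with positive
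probability both $x_T<p-\delta$ and $|M_t|<\delta/4$ for all $t\ge T$. We show
that on this event $x_t<p$ for all $t\ge T$, which contradicts learning.

Let $d_t=p-x_t$. Whenever $x_t\in[p-\delta,p]$, the hypothesis gives
\[
\Pi_{t+1}d_{t+1}\ge\Pi_td_t-(M_{t+1}-M_t).
\]
Suppose $v>T$ is the first time with $x_v\ge p$, and let $u-1$ be the last
earlier time with $x_{u-1}<p-\delta$. Then $d_u>\delta-1/T>\delta/2$. Summing
from $u$ to $v-1$ gives $0\ge\Pi_vd_v\ge\Pi_ud_u-(M_v-M_u)>0$, which is
impossible.
\end{proof}

\begin{lemma}\label{lem:line}
Fix $x\in(0,1)$. Suppose $f_0(x)\le x\le f_1(x)$ in every information structure
with at most three signals. Then $\psi(x,1)=x$, and \eqref{eq:band} holds for
some $c$ with $0\le c\le\min(x,1-x)$.
\end{lemma}
\begin{proof}
Every nondegenerate, finitely supported law on $(0,\infty)$ with mean one is the
law of $\ell$ under $\p_0$ in some information structure. Mix a two-point law
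with a mass at $1$ whose weight tends to one. This gives $\psi(x,1)=x$. For the
law supported on $u<1<v$, the inequality $f_0(x)\le x$ reads
\[
\frac{\psi(x,v)-x}{v-1}\le\frac{x-\psi(x,u)}{1-u}.
\]
Any $c$ between the supremum of the left side and the infimum of the right side
gives the upper bound in \eqref{eq:band}. Exchanging the states gives the lower
bound with some constant $c'$. Then $c'(\ell-1)/\ell\le c(\ell-1)$ for all
$\ell$, and letting $\ell\to1$ from both sides gives $c'=c$. The same inequality
now gives $c\ge0$. Since $0\le\psi\le1$, letting $\ell\to0$ in the upper bound
gives $c\le x$, and letting $\ell\to\infty$ in the lower bound gives $c\le1-x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
We first note a consequence of (i). By monotonicity it implies $\sigma(0)=0$ and
$\sigma(1)=1$, so $g(x)\in(0,1)$ for $x\in(0,1)$. With $r_x=g(x)/(1-g(x))$, we
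then have $\psi(x,\ell)=H_1(r_x\ell)$ and $H_1(r_x)=x$.

Assume (i) and (ii). Being nondecreasing and strictly concave, $H_1$ is
continuous and strictly increasing. So $r_x$ is continuous in $x$, and so are
$f_0$ and $f_1$. Jensen's inequality gives
\[
f_0(x)=\E_0H_1(r_x\ell)<H_1(r_x)=x,\qquad
1-f_1(x)=\E_1H_0\Big(\frac1{r_x\ell}\Big)<H_0\Big(\frac1{r_x}\Big)=1-x.
\]
Lemma \ref{lem:urn}, applied to the correct action in each state, gives
learning.

Conversely, assume adequate learning. In every information structure $f_1$ is
nondecreasing. If $f_1(p)<p$ for some $p\in(0,1)$, then $f_1(x)\le x$ on a left
neighborhood of $p$, contrary to Lemma \ref{lem:trap}. The same applies to
$f_0$, so $f_0(x)\le x\le f_1(x)$ on $(0,1)$. Lemma \ref{lem:line} gives (i),
and also
\begin{equation}\label{eq:tangent}
x+c_x(1-1/\ell)\le H_1(r_x\ell)\le x+c_x(\ell-1),\qquad 0\le c_x\le\min(x,1-x).
\end{equation}
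Here $c_x>0$, since $H_1$ is not constant. Hence $r_x$ is the only solution of
$H_1(r)=x$, and the set $R=\{r_x:0<x<1\}$ equals the interval
$H_1^{-1}((0,1))$. By \eqref{eq:tangent}, $H_1$ is differentiable on $R$, with
\begin{equation}\label{eq:slope}
0<rH_1'(r)\le\min\{H_1(r),1-H_1(r)\}.
\end{equation}
So on $R$ the function $H_1(r)/r$ is nonincreasing and $r(1-H_1(r))$ is
nondecreasing. It follows that $r_x\le2xr_{1/2}$ for $x\le1/2$, and
$r_x\ge r_{1/2}/(2-2x)$ for $x\ge1/2$. Thus $R=(0,\infty)$.

The upper bound in \eqref{eq:tangent} now says that $H_1$ lies below a tangent
line at every point, so it is concave. With $\lambda=1/\ell$, the lower bound
reads $H_0(\lambda/r_x)\le H_0(1/r_x)+c_x(\lambda-1)$, so $H_0$ is concave too.

Finally, suppose $H_1$ is affine on an open interval. Choose a nondegenerate
compact interval of proportions $x$ whose $r_x$ lie in it. Let
$\ell=1\pm\varepsilon$ with equal probability under $\p_0$. For small
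$\varepsilon$ we get $f_0(x)=x$ at all these proportions, contrary to Lemma
\ref{lem:trap}. The argument for $H_0$ is symmetric. This proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:speed}}]
Part (ii) is the case $n=2$, $\beta=1/2$ of Theorem \ref{th:many}(i), which is
proved independently below. For the other parts we may work in state $1$, where
$W_t=m_t$. Put $y_t=m_t/t$.

\emph{Part (i).} Write $Y=1/\ell$. Since $\E_1Y=1$, the probability of a mistake
at share $y$ is
\[
\E_1\frac{yY}{1-y+yY}=y-y^2D(y),\qquad D(y)=\E_1\frac{(1-y)(Y-1)^2}{1-y+yY}.
\]
By dominated convergence $D(y)\to\chi$ as $y\to0$. Lemma \ref{lem:urn} gives
$y_t\to0$, and then Lemma \ref{lem:log} gives $m_t=t^{1-o(1)}$, almost surely.
From the first time $m_t=2$ onward, let $V_t=(t-1)/(m_t-1)$. Direct computation
gives
\[
\E_1[V_{t+1}-V_t\mid\F_t]=\frac{m_t}{m_t-1}\cdot\frac{D(y_t)}t,\qquad
\operatorname{Var}(V_{t+1}\mid\F_t)\le\frac{4t}{m_t^3}.
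\]
The conditional variances are almost surely summable, so the martingale part of
$V_t$ converges. Hence $V_t\sim\chi\log t$, which proves (i).

\emph{Part (iii).} Let $Q(z)=1-H_1(e^z)$ and $u=-\log Q$. The function $H_1$ is
concave and differentiable, hence $C^1$. By \eqref{eq:slope}, $u$ is a $C^1$
bijection from $\mathbb R$ onto $(0,\infty)$ with $0<u'\le1$. Define the
continuous function $A$ on $(0,\infty)$ by
\[
A(u(z))=\E_1Q(z+L)/Q(z).
\]
Let $U_t=\log(t/m_t)$. By Theorem \ref{th:main}(i), agent $t+1$ has prior log
odds $u^{-1}(U_t)$, so she errs with probability $y_tA(U_t)$. Since
$f_1(x)\ge x$, we have $0\le A\le1$. Also $e^{-w}A(w)$ is nonincreasing in $w$,
so $A(w+\delta)\le A(w)+e^\delta-1$. Subdividing the interval gives
\begin{equation}\label{eq:lip}
A(w+\delta)\le A(w)+\delta\qquad(\delta>0).
\end{equation}

We first bound the average of $A$. The measure
$\nu(dl)=e^{-l/2}\,\p_1(L\in dl)$ has mass $\rho$. It is invariant under
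$l\mapsto-l$, because symmetry gives
$\E_1[e^{-L/2}\phi(L)]=\E_0[e^{L/2}\phi(-L)]=\E_1[e^{-L/2}\phi(-L)]$ for bounded
$\phi$. Therefore $\int|l|\,d\nu\le2\max_{l>0}le^{-l/2}<2$. We can write
\[
A(u(z))=\int\alpha_l(z)\,\nu(dl),\qquad \alpha_l(z)=e^{l/2+u(z)-u(z+l)}.
\]
Fix $l\ge0$. We have $\alpha_{-l}(z+l)=1/\alpha_l(z)$ and
$(1/\alpha_l)'(z)=(u'(z+l)-u'(z))/\alpha_l(z)$. Hence
\[
\int_{-\infty}^Zu'\alpha_{-l}\,dz
=\int_{-\infty}^{Z-l}\frac{u'(z+l)}{\alpha_l(z)}\,dz
=\int_{-\infty}^{Z-l}\frac{u'}{\alpha_l}\,dz
+\Big[\frac1{\alpha_l}\Big]_{-\infty}^{Z-l}.
\]
The bracket is nonnegative, since $1/\alpha_l\ge e^{-l/2}$ and this is its limit
at $-\infty$. Using $\alpha_l+1/\alpha_l\ge2$, we obtain
\[
\frac12\int_{-\infty}^Zu'(\alpha_l+\alpha_{-l})\,dz\ge u(Z-l)\ge u(Z)-l.
\]
Integrating against the symmetric measure $\nu$ and substituting $w=u(Z)$ yields
\begin{equation}\label{eq:avg}
\int_0^wA(w')\,dw'\ge\rho w-2\qquad(w>0).
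\end{equation}

Now put $\kappa=1-\rho$, $v=1-A$, and $J(w)=\int_0^w(v(w')-2\kappa)\,dw'$. Then
$|J'|\le2$, and $J(w)\le2-\kappa w$ by \eqref{eq:avg}. By \eqref{eq:lip} the
function $J(w)+w^2/2$ is convex, so
\[
J(w+\Delta)\ge J(w)+J'(w)\Delta-\Delta^2/2.
\]
Let $I_{t+1}=1-a_{t+1}$, and set
\[
d_t=\frac1t-\frac{I_{t+1}}{m_t},\qquad e_t=\frac1{t^2}+\frac{I_{t+1}}{m_t^2}.
\]
The increment $\Delta=U_{t+1}-U_t=\log(1+1/t)-I_{t+1}\log(1+1/m_t)$ satisfies
$|\Delta-d_t|\le e_t/2$ and $\Delta^2\le e_t$. Thus
\[
J(U_{t+1})-J(U_t)\ge J'(U_t)d_t-\tfrac32e_t.
\]
On every path $\sum_{t\ge2}e_t\le\pi^2/3-1<3$. Moreover
$\E_1[d_t\mid\F_t]=v(U_t)/t$ and $(v-2\kappa)v\ge-\kappa^2$. Summing over
$2\le t<T$ and using $J(U_2)\ge-2$, we get
\[
2-\kappa\,\E_1U_T\ge\E_1J(U_T)\ge-\kappa^2\log T-7.
\]
So $\E_1\log m_T\ge\rho\log T-9/\kappa$. Jensen's inequality completes the
proof.
\end{proof}

The proof of Theorem \ref{th:general} needs a way to extract information from
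agents that works for all $F$.

\begin{lemma}\label{lem:poll}
Suppose $\sigma(0)=0$ and $\sigma(1)=1$. There are priors
$\pi_{n,1},\dots,\pi_{n,n}$ for $n\ge1$, depending only on $\sigma$, with the
following property. For every $F$ there is $\varepsilon>0$ such that, for all
$n$ and in either state, $n$ agents who hold these priors take at least
$(\frac12+\varepsilon)n-1$ correct actions in expectation.
\end{lemma}
\begin{proof}
Off a countable set, $\Phi=\sigma\circ\Lambda$ is the distribution function of a
real random variable $N$. So
\[
\Psi(z):=\int_0^1\Phi(z+\Lambda^{-1}(v))\,dv=\E\Lambda(z-N)
\]
is continuous, with limits $0$ and $1$. Choose $c$ with $\Psi(c)=1/2$. Both
$r\mapsto\Psi(c+\log r)$ and $r\mapsto1-\Psi(c-\log r)$ are mixtures of
functions $ar/(1+ar)$ with $a>0$, so they are strictly concave. By Jensen's
inequality, $\E_0\Psi(c+L)<1/2<\E_1\Psi(c+L)$.

Let $\pi_{n,i}=\Lambda(c+\Lambda^{-1}(v_i))$, where $v_i=(i-\frac12)/n$. Agent
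$i$ plays $1$ with probability $q_\omega(v_i)$, where
$q_\omega(v)=\E_\omega\Phi(c+\Lambda^{-1}(v)+L)$. This function is monotone,
takes values in $[0,1]$, and has integral $\E_\omega\Psi(c+L)$. Hence
$\sum_iq_\omega(v_i)$ is within $1$ of $n\E_\omega\Psi(c+L)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:general}}]
Every agent $t\ge3$ plays $1$ with probability between $\sigma(0)$ and
$\sigma(1)$, so the condition in (i) is necessary. Assume it holds. Steps 1--5
construct $b$ and prove (i) and (ii), and Step 6 proves (iii). Constants $C$ may
depend on $F$ and $\sigma$.

\medskip\noindent\emph{Step 1: Polls.}
A \emph{poll} of size $n$ consists of $n$ consecutive agents with the priors of
Lemma \ref{lem:poll}. Their actions are independent given the state. A poll of
size $n_r=2^{r-2}$ \emph{confirms} action $\theta$ if at least
$n_r/2+n_r^{2/3}$ of its members play $\theta$. Otherwise it \emph{rejects}
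$\theta$.

Hoeffding's inequality \cite{hoeffding} states that a sum of $n$ independent
$\{0,1\}$-valued variables deviates from its mean by at least $d$ in a given
direction with probability at most $e^{-2d^2/n}$. So in every information
structure the wrong action is confirmed with probability at most
\[
\delta_r=\exp\big(-2(n_r^{2/3}-1)^2/n_r\big).
\]
Fix an absolute constant $r_0\ge5$ such that $256\delta_r<1$ for all $r\ge r_0$
and
\begin{equation}\label{eq:r0}
\prod_{r\ge r_0}(1-256\delta_r)^{-1}\le2.
\end{equation}
Given $F$ and $\omega$, let $\gamma_r$ be the probability that the correct
action is rejected. Then $\gamma_r\le\exp(-\varepsilon^2n_r/2)$ for large $r$.
Also $\gamma_r>0$ for $r\ge r_0$, since the same outcome has positive
probability in the other state.

\medskip\noindent\emph{Step 2: The prior formation function.}
View the history as a lattice path through points $(k,m)$, where action $1$
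moves right and action $0$ moves up. To \emph{force} action $a$ at a point means
to set $b=a$ there.

For $j\ge r_0$ let $K_j=j4^j$. The \emph{rungs} of round $j$ are the numbers
\[
y=2^r(j+i),\qquad r_0\le r<2j,\quad 0\le i<j.
\]
This rung has \emph{band} $r$, \emph{index} $i$, and height $h=2^r$. The
intervals $[y,y+h)$ partition $[2^{r_0}j,K_j)$. At points with $m<k$, we impose
three rules for each $j$.
\begin{enumerate}
\item[(a)] If $k=K_j$ and $m$ is not a rung of round $j$, force $0$.
\item[(b)] Each rung $y$ has a square $[K_j+y,K_j+y+h)\times[y,y+h)$. Write its
points as $(K_j+y+p,\,y+3h/4+q)$, and let $n=h/4=n_r$. If $q<0$, force $0$. If
$q\ge0$ and $p+q<n$, use the prior $\pi_{n,p+q+1}$. If $q\ge0$ and $p+q\ge n$,
force $1$ when $p\ge n/2+n^{2/3}$ and force $0$ otherwise.
\item[(c)] If $k=2K_j$ and $K_j\le m<2K_j$, force $0$.
\end{enumerate}
At points with $k<m$, impose the same rules with the coordinates and the forced
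actions exchanged, keeping the poll priors. Two more rules complete the
definition.
\begin{enumerate}
\item[(d)] At $(2K_j+p,2K_j+q)$ with $p,q\ge0$ and $p+q<K_j-1$, use the prior
$\pi_{K_j-1,\,p+q+1}$. We call this the \emph{central poll}. Its size is odd.
\item[(e)] At all other points, force the majority action, and force $1$ at a
tie.
\end{enumerate}
The squares in (b) occupy disjoint rows and lie strictly between columns $K_j$
and $2K_j$, and $K_{j+1}>4K_j$. So the rules apply to disjoint sets, and $b$ is
well defined.

Round $j$ \emph{starts in position} $(\theta_j,r,i)$ when the count of the
majority action $\theta_j$ is $K_j$ and the other count is the rung $(r,i)$ of
that round. By (e) and (a), round $r_0$ starts in position $(1,r_0,0)$. We now
follow a round with $\theta_j=1$; the other case is its mirror image. The path
moves right to the lower left corner of its rung's square, moves up $3h/4$
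steps, and runs a poll.

If the poll confirms $1$, the path moves right along a row in $[y+3h/4,y+h)$
until it reaches column $K_{j+1}$. Now $y+h=2^r(j+1+i)$ is the rung $(r,i)$ of
round $j+1$, and any lower rung of that round is at least $h/2$ below it. So (a)
lifts the path to $y+h$.

If the poll rejects $1$, the path moves up to row $y+h$ and then right to
$(K_j+y+h,y+h)$. Unless $y$ was the top rung, this is the lower left corner of
the next square. If $y$ was the top rung, this point is $(2K_j,K_j)$, and (c)
leads to the central poll. The winner of that poll is then played until its
count is $K_{j+1}$. The other count is below $3K_j$, hence below the top rung
$(4j+2)4^j$ of round $j+1$, and (a) lifts it to a rung.

In summary, a confirmation starts the next round in the same position. A
rejection leads to a poll at the next rung of the same round, or to the central
poll if there is no next rung. The action $\theta_j$ changes only through a
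central poll.

\medskip\noindent\emph{Step 3: A wrong majority is unlikely.}
We claim that
\begin{equation}\label{eq:wrong}
\p_\omega(\theta_j\ne\omega)\le C8^{-j}.
\end{equation}
We may assume $j\ge2r_0$. Consider rounds $\lceil j/2\rceil,\dots,j-1$. If
$\theta_j\ne\omega$, then either a central poll in one of these rounds chose the
wrong action, or all of them ended by confirming the wrong action. By
Hoeffding's inequality, the first event has probability at most
$C\sum_{l\ge j/2}e^{-\varepsilon^2K_l}\le C8^{-j}$.

In the second event, the pair $(r,i)$ never decreases in lexicographic order
during these rounds, and $i<j$. The numbers of confirmations at the different
pairs are therefore dominated by independent variables $G_{r,i}$, for $r\ge r_0$
and $0\le i<j$, with $\p(G_{r,i}\ge d)=\delta_r^d$. By \eqref{eq:r0}, their sum
$G$ has $\E\,256^G\le2^j$. The event requires $G\ge(j-1)/2$, so its probability
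is at most $2^j16^{1-j}=16\cdot8^{-j}$. This proves \eqref{eq:wrong}.

\medskip\noindent\emph{Step 4: The number of mistakes.}
For $l\ge r_0$, let $E_l$ be the event that $\theta_l=\omega$ and that, from
round $l$ onward, no rejection occurs at the last rung of band $2l-1$. Round $l$
has no higher band. So on $E_l$ every round $j\ge l$ starts with the correct
majority and in a band $r\le2l-1$.

While the path is in band $2l-1$, consider $j-1-i$, where $j$ and $i$ are the
current round and index. This number is initially nonnegative. It rises by one
at a confirmation and falls by one at a rejection, and the path leaves the band
only when it reaches $-1$. For large $l$ and a correct majority, the gambler's
ruin formula bounds the probability of this by
$\gamma_{2l-1}/(1-\gamma_{2l-1})$. Together with \eqref{eq:wrong}, this gives
$\p_\omega(E_l^c)\le C8^{-l}$. So the least $l^*$ for which $E_{l^*}$ occurs
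satisfies $\E_\omega4^{l^*}<\infty$.

When round $j$ starts, there have been at most $4^{l^*}j$ mistakes. For $j<l^*$
this holds because both counts are at most $K_j$. For $j\ge l^*$ the number of
mistakes is a rung $2^r(j+i)\le2^{2l^*-1}\cdot2j$. Since round $j$ starts after
time $4^j$,
\[
W_t\le4^{l^*}\max\{r_0,\lceil\log_4t\rceil\}.
\]
Taking expectations gives the bound in (ii).

\medskip\noindent\emph{Step 5: Asymptotic learning.}
It remains to show that mistakes do not concentrate on particular agents. Let
$E$ be the event that round $l$ starts in position $(\omega,r,i)$ and the path
never leaves band $r$ afterward. By Step 4, these countably many events cover
almost all paths. So it suffices to show that
$\p_\omega(E\cap\{a_{t+1}\ne\omega\})\to0$ for each $E$ of positive probability.
For such an event $0<\gamma_r<1$.

Condition on the position at the start of round $l$, and draw the outcomes of
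later polls in band $r$ from an infinite independent sequence. Let $i_j$ be $i$
plus the number of rejections before the $(j-l)$th confirmation in this
sequence. On $E$, round $j$ starts at index $i_j$ and visits the squares with
indices $i_j,\dots,i_{j+1}$. The increments of $i_j$ are independent,
identically distributed, nondegenerate geometric variables. By the central limit
theorem $\eta_j=\max_d\p(i_j=d)\to0$, and for every $d$,
\[
\p(i_j\le d\le i_{j+1})\le\eta_j\sum_{s\ge0}\gamma_r^s=\frac{\eta_j}{1-\gamma_r}.
\]
Take $t$ large and let $K_j\le t<K_{j+1}$. On $E$, agent $t+1$ can err in only
two situations. The path may be rising under (a) to a rung $y$ of band $r$, which
requires $t\in[K_j+y-h,K_j+y)$. Or it may be in the square of such a rung, which
requires $t\in[K_j+2y,K_j+2y+2h)$. In each case $t$ determines at most one index
$d$, and we must have $i_j\le d\le i_{j+1}$. The probability is therefore at
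most $2\eta_j/(1-\gamma_r)$, which tends to zero.

\medskip\noindent\emph{Step 6: The lower bound.}
After a given history, let $p$ and $q$ be the probabilities of action $0$ in
states $1$ and $0$. The bound on $\ell$ gives $|p-q|\le B\min(p,q,1-q)$. If
$q\in\{0,1\}$, then $p=q$. Otherwise the relative entropy of the next action is
at most $(p-q)^2/(q(1-q))\le2B^2p$. Put $w=\E_0W_t+\E_1W_t$. By the chain rule,
the relative entropy $D$ of the first $t$ actions under $\p_1$ with respect to
$\p_0$ is at most $2B^2w$.

The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that
$\p_1(E)+\p_0(E^c)\ge e^{-D}/2$ for every $E\in\F_t$. For $E=\{m_t\ge t/2\}$,
Markov's inequality bounds the left side by $2w/t$. Hence
$t\le4we^{2B^2w}\le e^{(2B^2+4)w}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:many}}]
Fix the state $i$, and let $N_{j,t}$ be the count of action $j$.

\emph{Part (i).} H\"older's inequality gives $\rho_\beta<1$, since the densities
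are distinct. Write $K=N_{i,t}$ and $Z=\sum_{j\ne i}N_{j,t}(p_j/p_i)^\beta$,
evaluated at the next signal. Then $\E_i[Z\mid\F_t]\le\rho_\beta W_t$. By
Jensen's inequality, the conditional probability of a mistake is
\[
h_t=\E_i\Big[\frac Z{K+Z}\,\Big|\,\F_t\Big]
\le\frac{\rho_\beta W_t}{K+\rho_\beta W_t}\le\frac{W_t}t.
\]
This gives the first inequality. Let $c(k)=\prod_{s=1}^{k-1}(1-\rho_\beta/s)$.
The process $W_t\,c(N_{i,t})$ starts at $n-1$, and its conditional increment is
\[
c(K)\big(h_t-(1-h_t)\rho_\beta W_t/K\big)\le0.
\]
Since $1-\rho_\beta/s\ge(1-1/s)^{\rho_\beta}$, we have
$c(N_{i,t})\ge c(t)\ge(1-\rho_\beta)t^{-\rho_\beta}$. The second inequality
follows.

\emph{Part (ii).} Let $x$ be the vector of proportions at time $t$, and put
$\bar p=\sum_jx_jp_j$. Action $j$ is taken next with probability
$h_{j,t}=x_j\int p_jp_i/\bar p$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chi}
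\int\frac{p_i^2}{\bar p}=1+\int\frac{(p_i-\bar p)^2}{\bar p}
\ge1+\|p_i-\bar p\|_1^2.
\end{equation}
Suppose $p_i$ is not in the convex hull of the other densities. That hull is
compact, so its $L^1$ distance $\delta$ from $p_i$ is positive. Then
$\|p_i-\bar p\|_1\ge\delta(1-x_i)$, and
$h_{i,t}\ge x_i(1+\delta^2(1-x_i)^2)$. Lemma \ref{lem:urn} gives learning in
state $i$.

Suppose instead that $p_i=\sum_{j\ne i}\lambda_jp_j$ is a convex combination. By
\eqref{eq:chi},
\[
\sum_{j\ne i}\lambda_j\frac{h_{j,t}}{N_{j,t}}
=\frac1t\int\frac{p_i^2}{\bar p}\ge\frac1t.
\]
Applying Lemma \ref{lem:log} to each action gives, almost surely,
\[
\log W_t\ge\sum_{j\ne i}\lambda_j\log N_{j,t}\ge\log t-O(1).
\]
So $\liminf W_t/t>0$. By Fatou's lemma $\liminf\E_iW_t/t>0$, and learning fails.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:post}}]
Assume the stated condition. In any information structure, both $\ell<1$ and
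$\ell>1$ have positive probability in each state. So each inequality in
\eqref{eq:band} is strict with positive probability. Taking expectations gives
$f_0(x)<x<f_1(x)$. Both functions are continuous by dominated convergence, and
Lemma \ref{lem:urn} gives learning.

Conversely, assume adequate learning, and take a structure with finitely many
signals. Then $f_1$ is differentiable. Continuity and Lemma \ref{lem:trap} give
$f_1(x)\ge x$ on $(0,1)$. If $f_1(p)=p$, then $f_1(x)-x$ has a minimum at $p$,
so it is $o(|x-p|)$ near $p$. This also contradicts Lemma \ref{lem:trap}. Hence
$f_1(x)>x$ on $(0,1)$, and symmetrically $f_0(x)<x$. Lemma \ref{lem:line} now
gives \eqref{eq:band}. If one of its inequalities were an equality at points
$u<1<v$, the structure with likelihood ratios $u$ and $v$ would have $f_0(x)=x$
or $f_1(x)=x$, which we have excluded.
\end{proof}

\end{document}
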